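# Near-Linear Width Suffices for Global Convergence of Langevin Dynamics in Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Tsipory, Gaash, Harel, Srebro and Soudry proved that regularized continuous-time Langevin dynamics (CLD) trains a deep network on $n$ samples to a loss floor of order $n^2/\beta$, provided the width is $\tilde\Omega(\beta n)$. A small loss therefore costs width $\tilde\Omega(n^3)$. For the same dynamics, under the standard and NTK parameterizations, we remove the inverse temperature $\beta$ from the width condition and keep the convergence rate. For activations such as $\tanh$ and incoherent inputs, width $O(n\ln n)$ suffices and the floor drops to $\tilde O(n^{3/2}/\beta)$. At the same width, gradient flow and gradient descent converge to zero loss from the usual Gaussian initialization. The proof combines a kernel lower bound that survives moving every neuron a constant distance with a change of measure whose cost does not involve $\beta$.

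## 1 Introduction

The neural tangent kernel (NTK) of a deep network is positive definite at initialization once the width $m$ is nearly linear in the number of samples $n$ [2]. Guarantees for training have required much more, because the kernel must stay positive definite while the weights move.

Tsipory et al. [1] control this movement for CLD through the second law of thermodynamics. In their argument, an event of initial probability $\delta$ has probability about $\delta^{1/\beta}$ at most, at every later time. Their kernel bound fails with probability about $e^{-m/n}$, so they need $m\gtrsim\beta n$. Their floor for deep networks is small only when $\beta\gtrsim n^2$. The resulting width is cubic, and it diverges as the noise vanishes.

We need the kernel only during an initial descent phase. In that phase CLD stays close to an Ornstein–Uhlenbeck (OU) process driven by the same noise. Afterwards, stationarity of the Gibbs law keeps the loss small.

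**Main contributions.**

- We prove that the first-layer features remain well conditioned throughout a ball of radius $c\sqrt m$ around initialization, already at $m\asymp n\ln n$ (Lemma 2.2).
- We bound the expected loss of CLD at all times, under a width condition independent of $\beta$ (Theorem 5.1). Under the data and activation assumptions of [1] alone, the width for deep networks falls from $\tilde O(n^3)$ to at most $\tilde O(n^2)$. For smooth activations and incoherent inputs it falls to $O(n\ln n)$.
- We lower the floor for deep networks from $n^2/\beta$ to $\tilde O(n^{3/2}/\beta)$ when the activation has a bounded third derivative.
- We prove convergence to zero loss for gradient flow and gradient descent at the same widths (Proposition 5.2).

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The entrywise product is $\circ$, and $G^{\circ k}$ is an entrywise power. Positive constants $c,C$ may change between lines. They depend only on the activation, the depth, the constants $\sigma_0,R_y$ of Section 4, and $(k,B)$ when Definition 2.1 is used.

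## 2 Key technical result: feature control in a large ball

Let $\bar x_1,\dots,\bar x_n$ be unit vectors, $n\ge2$, with Gram matrix $G$. Let $\psi$ be bounded and Lipschitz. For a matrix $Z$ with rows $w_1,\dots,w_m$, define $\Phi(Z)\in\mathbb R^{n\times m}$ by $\Phi(Z)_{ij}=\psi(w_j^\top\bar x_i)$. For standard Gaussian $Z$, set
$$\lambda_1=\lambda_{\min}\big(\tfrac1m\mathbb E\,\Phi\Phi^\top\big),\qquad \lambda=\min\{1,\lambda_1\},\qquad N=n/\lambda,$$
and assume $\lambda_1>0$.

**Definition 2.1 (Spread inputs).** The inputs are *$(k,B)$-spread* for $\psi$ if $\psi$ has $k$ bounded continuous derivatives, $\|G^{\circ k}\|\le B$, and $\lambda_1\ge1/B$.

**Lemma 2.2 (Robust feature bound).** Let $Z$ be standard Gaussian and $m\ge CN\ln N$. With probability at least $1-e^{-cm/N}$,
$$\Phi(Z+E)\Phi(Z+E)^\top\succeq c\lambda m I$$
holds simultaneously

- (a) for all $E$ with $\|E\|_F^2\le c\lambda m/\|G\|$;
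- (b) for all $E$ with $\|E\|_F^2\le cm$, if the inputs are spread.

The proof is in App. B. Part (a) is the usual Lipschitz argument [8, 10]. Part (b) is the new step. It gains a factor $\|G\|$, which is at least $n/d$ in dimension $d$.

**Remark 2.3 (Incoherent inputs are spread).** Let $\psi$ be nonconstant with all derivatives bounded, as for $\tanh$ and $\mathrm{erf}$. Suppose $|G_{ii'}|\le n^{-s}$ for $i\ne i'$, with $s>0$ fixed. Then $\|G^{\circ j}-I\|\le1/2$ for all $j\ge k=\lceil2/s\rceil$. If $\hat\psi_j$ are the orthonormal Hermite coefficients of $\psi$, then
$$\tfrac1m\mathbb E\,\Phi\Phi^\top=\sum_j\hat\psi_j^2G^{\circ j}\succeq\tfrac12\sum_{j\ge k}\hat\psi_j^2\,I .$$
The last sum is positive because $\psi$ is not a polynomial. So the inputs are spread, with $k,B$ depending only on $s$ and $\psi$. This covers the spherical data used as the example in [1]: for $n\le d^p$ independent uniform points, $s=1/(3p)$ works with probability at least $1-n^2e^{-d^{1/3}/2}$.

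## 3 Regularized Langevin dynamics

Let $\mathcal L\ge0$ be a $C^2$ loss, and let $\Lambda\succ0$ be diagonal. The dynamics of [1] is
$$d\theta_t=-\nabla\mathcal L(\theta_t)\,dt-\beta^{-1}\Lambda\theta_t\,dt+\sqrt{2/\beta}\,dw_t,\qquad \theta_0\sim\mathcal N(0,\Lambda^{-1}).\tag{1}$$
We import one result from that paper [1, Proposition F.1]. In dimension at least two, (1) has a unique global strong solution, this solution is Markov, and the law proportional to $e^{-\beta\mathcal L}\mathcal N(0,\Lambda^{-1})$ is stationary.

Fix a time scale $a>0$, and put $z_t=\Lambda^{1/2}\theta_{t/a}$ and $M=\Lambda/a$. With derivatives now taken in $z$,
$$dz_t=-M\nabla\mathcal L(z_t)\,dt-\beta^{-1}Mz_t\,dt+\sqrt{2/\beta}\,M^{1/2}dw_t,\qquad z_0\sim p_0=\mathcal N(0,I).\tag{2}$$
Let $\bar z_t$ solve (2) without the loss term, with the same starting point and noise. This is a stationary, reversible OU process with marginal $p_0$. We measure gradients by $\|u\|_M=\|M^{1/2}u\|$ and displacements by $\|u\|_*=\|M^{-1/2}u\|$.

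**Itô's formula.** Define $\mathcal AF=\mathrm{Tr}(M\nabla^2F)-z^\top M\nabla F$, and write $\mathcal L_t=\mathcal L(z_t)$. Then
$$d\mathcal L_t=\big(-\|\nabla\mathcal L\|_M^2+\beta^{-1}\mathcal{AL}\big)dt+\sqrt{2/\beta}\,\nabla\mathcal L^\top M^{1/2}dw_t.\tag{3}$$

**Lemma 3.1 (Pathwise change of measure).** Let $S_t=\int_0^t\mathcal{AL}(z_s)\,ds$.

- (i) For measurable $\varphi\ge0$, $\ \mathbb E[e^{-S_t}\varphi(z_t)]\le\mathbb E_{p_0}\varphi$.
- (ii) For $0\le T\le t$ and any event $\mathcal E$,
$$\mathbb E[\mathcal L_t1_{\mathcal E}]\le\mathbb E\big[(\mathcal L_T+\beta^{-1}S_T^+)1_{\mathcal E}\big]+\beta^{-1}.$$

Part (i) is a form of the escorted Jarzynski identity [15]. Part (ii) combines it with a heat-exchange identity of the type in [17], in the spirit of the second-law arguments of [1, 4]. App. A proves both.

## 4 Model: deep neural network

The network has $L=O(1)$ hidden layers of width $m$, and all layers are trained:
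$$\alpha^0=x,\qquad\alpha^l=\phi(s_lW^l\alpha^{l-1}),\qquad f(\theta;x)=s_{L+1}v^\top\alpha^L.$$
With $f_i=f(\theta;x_i)$, the loss is $\mathcal L=\frac1{2n}\sum_i(f_i-y_i)^2$.

**Weight initialization.** Fix $\sigma_0>0$. Put $c_\phi=\mathbb E_{\xi\sim\mathcal N(0,1)}\phi(\sigma_0\xi)^2$ and $\nu_0^2=\sigma_0^2/c_\phi$. The entries of $W^l$ have variance $\nu_0^2/a_l$, and those of $v$ have variance $1/a_{L+1}$. This determines $\Lambda$. With $m_0=d$ and $m_l=m$ otherwise, we take
$$s_l^2=a_l/m_{l-1},\qquad a_2=\dots=a_{L+1}=a,\qquad a_1=\rho a,\qquad 0<\rho\le1.$$
This family contains both parameterizations worked out in [1]. The *standard* one has $a=m$ and $\rho=d/m$, with $d\le m$. The *NTK* one has $a=\rho=1$.

The remaining assumptions are those of [1].

**Assumption 4.1 (Activation).** $\phi\in C^2$, $\phi(0)=0$, and $\phi,\phi',\phi''$ are bounded.

**Assumption 4.2 (Data scaling).** $\|x_i\|^2=c_\phi d$ and $|y_i|\le R_y$.

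**Assumption 4.3 (Data separability).** $\lambda_1>0$, where Section 2 is applied with $\bar x_i=x_i/\|x_i\|$ and $\psi=\phi(\sigma_0\,\cdot)$.

## 5 Global convergence at a temperature-independent width

Define
$$\chi=\begin{cases}1&\text{for spread inputs},\\ 1+\rho\|G\|/\lambda&\text{in general},\end{cases}\qquad\qquad \omega=\begin{cases}\rho&L=1,\\1&L\ge2.\end{cases}$$

**Theorem 5.1 (Global convergence of regularized CLD).** In the setting of Section 4, suppose $m\ge CN(\chi+\ln N)$. Then for every $\beta>0$ and every $t\ge0$, the solution of (1) satisfies
$$\mathbb E\mathcal L(\theta_t)\le\mathbb E\mathcal L(\theta_0)\,\exp\Big(-c\,s_{L+1}^2\frac{\lambda m}{n}t\Big)+\mathcal L_\infty,$$
where
$$\mathcal L_\infty=C\exp\Big(-\frac{cm}{\chi N}\Big)+C\,\frac N\beta\Big(\ln\Big(e+\frac\beta N\Big)+Q\Big),\qquad Q=\min\{\omega\sqrt m,\ \omega^2N\}.$$
If $\phi'''$ exists and is bounded, the same holds with $Q=\omega\sqrt{N\ln m}$.

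**Proposition 5.2 (Convergence to zero loss).** Under the same width condition, the following holds with probability at least $1-Ce^{-cm/(\chi N)}$ over $\theta_0$.

- Gradient flow satisfies $\mathcal L(\theta_t)\le e^{-cat/N}\mathcal L(\theta_0)$ for all $t\ge0$.
- Gradient descent with step $\eta/a$, where $0<\eta\le c/\sqrt{1+\mathcal L(\theta_0)}$, satisfies $\mathcal L(\theta_j)\le(1-c\eta/N)^j\mathcal L(\theta_0)$ for all $j\ge0$.

The proofs are in Apps. D and E. Table 1 compares the resulting conditions with those of [1].

**Table 1.** Sufficient orders for $\mathcal L_\infty\le\mathcal L_g$, up to logarithms, when $\lambda_1=\Theta(1)$, $d\le n$ and $\phi'''$ is bounded. Always $\lVert G\rVert\le n$.

| Setting | $m$ in [1] | $m$ here, general | $m$ here, spread | $\beta$ in [1] | $\beta$ here |
|---|---|---|---|---|---|
| Standard, shallow | $n^2/\mathcal L_g$ | $\sqrt{nd\lVert G\rVert}$ | $n$ | $n/\mathcal L_g$ | $(n+n^{3/2}d/m)/\mathcal L_g$ |
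| Standard, deep | $n^3/\mathcal L_g$ | $\sqrt{nd\lVert G\rVert}$ | $n$ | $n^2/\mathcal L_g$ | $n^{3/2}/\mathcal L_g$ |
| NTK, any depth | $n^3/\mathcal L_g$ | $n\lVert G\rVert$ | $n$ | $n^2/\mathcal L_g$ | $n^{3/2}/\mathcal L_g$ |

### 5.1 Proof outline

The second-layer block of the NTK is the entrywise product of two Gram matrices: that of the first-layer features and that of the backpropagated vectors. Lemma 2.2 controls the first. By Schur's inequality, only the diagonal of the second matters, and it can be bounded one sample at a time. This gives a kernel lower bound on a ball of radius $R\asymp\sqrt{m/\chi}$ around $\bar z_t$.

Inside this ball the loss decays exponentially. We follow it up to the time $T$ at which it reaches the floor. The noise cancels in $z_t-\bar z_t$, and this difference has size $O(\sqrt N)$. So the process stays in the ball when $m\gg\chi N$.

During the descent, $S_T$ grows to at most order $N(\ln(e+\beta/N)+Q)$. Lemma 3.1(ii) then bounds the loss at every $t>T$, with no further information about the kernel.

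### 5.2 Analysis of the convergence result

For spread inputs, $m\ge Cn\ln(n/\mathcal L_g)$ suffices for target loss $\mathcal L_g$, at every sufficiently large $\beta$. The decay exponent is that of [1, Theorem 5.1], up to a constant.

Since $Q\le\omega^2N$, the floor is never worse than theirs for these parameterizations, apart from the factor $\ln(e+\beta/N)$ on the term $N/\beta$. That logarithm is a real loss for shallow networks under the standard parameterization, where their floor is already $N/\beta$.

**Width requirements in context.** For $L=1$, the exponent of $n$ in Proposition 5.2 cannot be lowered. If $m(d+1)<n$, the image of the $C^1$ map $\theta\mapsto(f_i)_i$ has measure zero, so almost all labels cannot be fitted. Remark 2.3 allows $d\asymp n^{1/p}$ for any fixed $p$, which rules out a general bound $m=O(n^{1-\epsilon})$.

## 6 Discussion

**Convergence of gradient descent in deep networks.** Nguyen and Mondelli [8] need one layer of width $n^2$ under LeCun initialization. They allow the other layers to be narrow and use a different class of activations. Huang and Yau [5] need width $n^3$ under the NTK parameterization. Linear or smaller widths were obtained with tailored initializations or a large output scaling [3, 7, 8, 10]. We know of no earlier near-linear guarantee for deep nonlinear networks of this type, with ordinary initialization and arbitrary bounded labels, when $n\gg d$.

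**Shallow networks.** The conditions of [11, 13] ask $md$ to exceed a power of $n$ between $3/2$ and $2$, so they are strongest when $d$ is large. For ReLU networks on spherical data, Razborov [12] reaches near-linear width when the output layer is trained sufficiently faster than the hidden layer. At equal rates he needs roughly $n+(n/d)^4$ neurons.

**Origins of the tools.** Razborov also proves a kernel bound that survives deleting neurons, which is the closest precursor of Lemma 2.2(b). Our proof of that lemma uses the small-ball method [6]. Bounding a deep kernel through the features of one layer comes from [8, 9]. The path-length argument in App. E is standard [11, 13].

**Future work.** We do not prove that the floor is optimal. Tsipory et al. argue that $\beta=\Omega(n)$ is necessary, which leaves a gap of $\tilde O(\sqrt n)$. Their theorem also allows layer and output scalings outside our family. For deep networks, parameter counting does not exclude widths near $\sqrt n$.

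## Appendix A. Derivation of the change of measure

*Proof of Lemma 3.1.* (i) Let $\bar{\mathbb E}$ denote expectation when the path $z$ has the stationary OU law. Under that law, consider the exponential local martingales
$$D^\pm=\exp\Big(\pm\sqrt{\beta/2}\int_0^t\nabla\mathcal L^\top M^{1/2}dw-\frac\beta4\int_0^t\|\nabla\mathcal L\|_M^2ds\Big).$$
Itô's formula for the OU process rewrites them as
$$D^\pm=\exp\Big(\pm\frac\beta2(\mathcal L_t-\mathcal L_0)\mp\frac12S_t-\frac\beta4\int_0^t\|\nabla\mathcal L\|_M^2ds\Big).$$
The law of (2) on $[0,t]$ has density $D^-$. To see this, apply Girsanov's theorem up to the exit time from a ball and let the radius grow; neither process explodes.

Time reversal preserves the OU law and turns $e^{-S_t}D^-$ into $D^+$. Since $D^+$ is a nonnegative local martingale,
$$\mathbb E[e^{-S_t}\varphi(z_t)]=\bar{\mathbb E}[D^+\varphi(z_0)]\le\mathbb E_{p_0}\varphi.$$

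(ii) Let $P_s$ be the transition semigroup of (2). Apply (i) at time $T$ to $\varphi=e^{-\beta\mathcal L}P_{t-T}e^{\beta\mathcal L}$. The Markov property and stationarity of $e^{-\beta\mathcal L}p_0$ give
$$\mathbb E\,e^{\beta(\mathcal L_t-\mathcal L_T)-S_T}\le\int(P_{t-T}e^{\beta\mathcal L})\,e^{-\beta\mathcal L}dp_0=1.$$
Now apply $x\le e^x$ to the exponent, on the event $\mathcal E$. ∎

## Appendix B. Lower bound on the NTK near initialization

### B.1 First-layer features

*Proof of Lemma 2.2(a).* We use the matrix Chernoff bound [14]. Suppose independent positive semidefinite $n\times n$ matrices have norm at most $K_0$, and their sum has mean $\succeq\mu I$. Then the sum is $\succeq\mu I/2$ except with probability $ne^{-\mu/(8K_0)}$.

The columns of $\Phi(Z)$ are independent, with squared norm at most $Cn$. Hence $\Phi\Phi^\top\succeq\lambda mI/2$ except with probability $ne^{-cm/N}$, and the width condition absorbs the factor $n$. The claim follows from $\|\Phi(Z+E)-\Phi(Z)\|_F\le C\|G\|^{1/2}\|E\|_F$. ∎

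*Proof of Lemma 2.2(b).* For a unit vector $u\in\mathbb R^n$, put $F_u(w)=\sum_iu_i\psi(w^\top\bar x_i)$. For standard Gaussian $w$, let $\varsigma^2=\mathbb EF_u^2\ge\lambda_1\ge1/B$.

The degree-$j$ Hermite component of $F_u$ has squared norm $\hat\psi_j^2\,u^\top G^{\circ j}u$. For $j\ge k$, Schur's product theorem gives $(BI-G^{\circ k})\circ G^{\circ(j-k)}\succeq0$. Thus $\|G^{\circ j}\|\le B$ for all $j\ge k$.

*Step 1: a small-ball bound.* Choose a constant $J\ge k$ with $\sum_{j>J}\hat\psi_j^2\le1/(2B^2)$. The projection $P$ of $F_u$ onto degrees at most $J$ satisfies $\mathbb EP^2\ge\varsigma^2/2$. Gaussian hypercontractivity for polynomials of degree at most $J$ gives $\|P\|_{L^4}\le3^{J/2}\|P\|_{L^2}$ [16, Chapter 5]. By Hölder's inequality,
$$\frac{\varsigma^2}2\le\mathbb E[F_uP]\le\frac{\varsigma^2}4+3^{J/2}\varsigma^2\,\mathbb P(|F_u|\ge\varsigma/4)^{1/4}.$$
Therefore $\mathbb P(|F_u|\ge\varsigma/4)\ge\vartheta:=4^{-4}9^{-J}$.

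*Step 2: oscillation on a ball.* For $1\le s<k$,
$$\mathbb E\|\nabla^sF_u\|_F^2=\sum_{j\ge s}\frac{j!}{(j-s)!}\hat\psi_j^2\,u^\top G^{\circ j}u\le k^s\varsigma^2+B\|\psi^{(s)}\|_\infty^2\le C\varsigma^2,$$
where we split the sum at $j=k$. For any vector $e$,
$$\sum_i|u_i|\,|e^\top\bar x_i|^k\le\Big(\sum_i\langle e^{\otimes k},\bar x_i^{\otimes k}\rangle^2\Big)^{1/2}\le\sqrt B\,\|e\|^k.$$
This controls the Taylor remainder of order $k$. So for $r\le1$,
$$\sup_{\|e\|\le r}|F_u(w+e)-F_u(w)|\le r\sum_{s=1}^{k-1}\|\nabla^sF_u(w)\|_F+Cr.$$
The right side has mean at most $Cr\varsigma$. By Markov's inequality, we can fix a constant $r$, independent of $u$, for which it exceeds $\varsigma/8$ with probability at most $\vartheta/2$.

Call $w$ *$u$-stable* if $|F_u|\ge\sqrt\lambda/8$ on the whole ball of radius $r$ around $w$. By Step 1, this has probability at least $\vartheta/2$.

*Step 3: all directions.* For fixed $u$, at least $\vartheta m/4$ rows of $Z$ are $u$-stable, except with probability $e^{-\vartheta m/16}$.

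Everywhere, $|F_u-F_{u'}|\le\|\psi\|_\infty\sqrt n\,\|u-u'\|$. Hence a net of the sphere with $e^{Cn\ln N}$ points approximates each $F_u$ uniformly within $\sqrt\lambda/16$. By the width condition, the count of stable rows holds at all net points, except with probability $e^{-cm}$.

If $\|E\|_F^2\le r^2\vartheta m/8$, at most $\vartheta m/8$ rows move farther than $r$. For every unit $u$, it follows that
$$\|\Phi(Z+E)^\top u\|^2\ge\frac{\vartheta m}8\cdot\frac\lambda{256}.\qquad∎$$

### B.2 Backpropagated vectors

From here on we use the coordinates $z=(Z^1,\dots,Z^L,b)$ and the time of (2). Suppressing the input, and with $V_l=\nu_0Z^l/\sqrt m$,
$$h^1=\sigma_0Z^1\bar x,\qquad h^l=V_l\alpha^{l-1},\qquad\alpha^l=\phi(h^l),\qquad f=b^\top\alpha^L/\sqrt m.$$
The blocks of $M$ are $\rho\nu_0^{-2},\nu_0^{-2},\dots,\nu_0^{-2},1$.

The part of each row of $Z^1$ orthogonal to the inputs evolves independently and does not affect the loss. We discard it, so $z$ has at most $Cm^2$ coordinates. Given the hidden weights, each $f_i(z_0)$ is a centered Gaussian of bounded variance. By convexity, $\mathbb Ee^{c\mathcal L_0}\le C$.

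Put $D_l=\mathrm{diag}\,\phi'(h^l)$, $p^L=b$, $\delta^l=D_lp^l$ and $p^{l-1}=V_l^\top\delta^l$. Then
$$\nabla_{Z^1}f=\frac{\sigma_0\delta^1\bar x^\top}{\sqrt m},\qquad\nabla_{Z^l}f=\frac{\nu_0\delta^l(\alpha^{l-1})^\top}m\ \ (l\ge2),\qquad\nabla_bf=\frac{\alpha^L}{\sqrt m}.\tag{4}$$

Let $\mathcal B$ be the convex set on which $\|b\|$, all $\|Z^1\bar x_i\|$, and all $\|Z^l\|$ with $l\ge2$ are at most $4\sqrt m$. On $\mathcal B$, $\|V_l\|\le C$, and $\alpha^l,p^l,\delta^l$ have norm at most $C\sqrt m$.

For $z,z'\in\mathcal B$, write $\Delta=\|z'-z\|$, and let $[F]=F(z')-F(z)$. Induction over the layers gives
$$\sqrt m\,\|[V_l]\|_F+\|[h^l]\|+\|[\alpha^l]\|+\|[D_l]\|_F\le C\Delta.\tag{5}$$

**Lemma B.1.** Let $L\ge2$ and $z\sim p_0$, and fix an input. Except with probability $Ce^{-cm}$, if $z\in\mathcal B$, then $\|\delta^2(z')\|\ge c\sqrt m$ for all $z'\in\mathcal B$ with $\Delta\le c\sqrt m$.

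*Proof.* Each event excluded below has probability at most $Ce^{-cm}$.

*Forward pass.* Since $\phi$ is nonconstant, there is an interval on which $|\phi|,|\phi'|\ge c$. Let $I_l$ index the entries of $h^l$ in this interval. Given the lower layers, the entries of $h^l$ are independent centered Gaussians. Their variance lies in $[c,C]$ if $l=1$ or $|I_{l-1}|\ge cm$. By induction and Chernoff's bound, $|I_l|\ge cm$ and $\|\alpha^l\|\ge c\sqrt m$ for all $l$.

*Backward pass.* For $l<L$, condition on $Z^{l+1}\alpha^l$ and on all blocks other than $Z^{l+1}$. This fixes $I_l$, $\alpha^l$ and $\delta^{l+1}$. The restriction of $Z^{l+1}$ to $(\alpha^l)^\perp$ is still standard Gaussian. On an extended probability space we can therefore write
$$p^l=\varsigma_l\xi^l+t_l\alpha^l,\qquad\varsigma_l=\nu_0\|\delta^{l+1}\|/\sqrt m,$$
where $t_l$ is a random scalar and $\xi^l$ is standard Gaussian, independent of the conditioning. For $l=L$, take $\xi^L=b$, $\varsigma_L=1$ and $t_L=0$.

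On the coordinates $I_l$, the squared distance from $\xi^l$ to the span of $\alpha^l$ is chi-squared with $|I_l|-1$ degrees of freedom. Hence $\|\delta^l\|\ge c\varsigma_l\sqrt m$. By induction, $\|\delta^2\|\ge c_1\sqrt m$.

*Perturbation.* We may assume $\|\xi^l\|\le2\sqrt m$. Comparing norms gives $|t_l|\le C$. Since $\phi$ is bounded, $|p^l_j|\le C(1+|\xi^l_j|)$.

Given a constant $\eta>0$, choose $\Theta\ge1$ such that $\|(|\xi^l|-\Theta)_+\|$ has mean at most $\eta\sqrt m/2$. This norm is a 1-Lipschitz function of $\xi^l$, so by Gaussian concentration we may assume it is at most $\eta\sqrt m$. Thus $p^l$ is the sum of a vector with entries bounded by $C\Theta$ and a vector of norm at most $C\eta\sqrt m$. By (5),
$$\|[\delta^l]\|\le C\|[p^l]\|+C\Theta\Delta+C\eta\sqrt m,\qquad\|[p^{l-1}]\|\le C\|[\delta^l]\|+C\Delta.$$
Also $\|[p^L]\|\le\Delta$. So $\|[\delta^2]\|\le C\Theta\Delta+C\eta\sqrt m$, with $C$ independent of $\eta$ and $\Theta$. Choosing first $\eta$ and then $\Delta/\sqrt m$ small makes this at most $c_1\sqrt m/2$. ∎

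### B.3 Conclusion

Let $K=\nabla f\,M\,\nabla f^\top\in\mathbb R^{n\times n}$. For small constants $c_0,c_2$, define
$$\mathcal R=\{z\in\mathcal B:K(z)\succeq c_0\lambda I\},\qquad R=c_2\sqrt{m/\chi},\qquad\gamma=\frac{c_0}{2N}.$$
The width condition of Theorem 5.1 gives $R\ge1$. On $\mathcal R$,
$$\|\nabla\mathcal L\|_M^2=n^{-2}(f-y)^\top K(f-y)\ge4\gamma\mathcal L.\tag{6}$$

**Proposition B.2.** Under that width condition, each of the following holds except with probability $Ce^{-cm/N}$.

- (i) The $\|\cdot\|_*$-ball of radius $2R$ around $z_0$ lies in $\mathcal R$.
- (ii) For a given $T\le C\beta$, the $\|\cdot\|_*$-ball of radius $R$ around $\bar z_t$ lies in $\mathcal R$ for all $t\le T$.

*Proof.* (i) Except with probability $Cne^{-cm}$, the norms defining $\mathcal B$ are at most $3\sqrt m$ at $z_0$. Points of the ball satisfy $\Delta\le CR$ and $\|[Z^1]\|_F^2\le C\rho R^2$. For small $c_2$ they therefore lie in $\mathcal B$, and Lemma 2.2 applies to them. When $L\ge2$, so does Lemma B.1, for every input by a union bound.

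If $L=1$, then $K\succeq\Phi\Phi^\top/m\succeq c\lambda I$. If $L\ge2$, let $H$ be the Gram matrix of the vectors $\delta^2(x_i)$. By (4) and Schur's product theorem,
$$K\succeq m^{-2}(\Phi\Phi^\top)\circ H\succeq c\lambda m^{-1}\,I\circ H\succeq c\lambda I.$$

(ii) Apply (i) to $\bar z_t\sim p_0$ on a grid of spacing $\beta m^{-4}$, which has at most $Cm^4$ points. Consider a coordinate $j$, with $\mu=M_{jj}\le C$. For $0\le s\le\beta m^{-4}$, the explicit OU solution gives
$$\mu^{-1/2}|\bar z_{t+s,j}-\bar z_{t,j}|\le Cm^{-4}|\bar z_{t,j}|+\sqrt{2/\beta}\,\Big|\int_0^se^{\mu u/\beta}dw_{t+u,j}\Big|.$$
By the Gaussian maximal inequality, this is at most $Cm^{-3/2}$ for all such $s$, except with probability $Ce^{-cm}$. Summing squares over the coordinates gives $\|\bar z_{t+s}-\bar z_t\|_*\le Cm^{-1/2}\le R$.

The total failure probability is at most $Cm^6e^{-cm/N}$. The condition $m\ge CN\ln N$ absorbs the prefactor. ∎

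## Appendix C. The noise and regularization terms

Since $f_i$ is linear in $b$,
$$\mathcal Af_i=-f_i+g_i,\qquad g_i=b^\top\mathcal A\alpha^L(x_i)/\sqrt m.$$
Set $q=(\frac1n\sum_ig_i^2)^{1/2}$.

**Lemma C.1.**

- (i) On $\mathcal B$, $\ \mathcal{AL}\le C+\sqrt{2\mathcal L}\,q$ and $q\le C\omega\sqrt m$.
- (ii) $\mathbb E_{p_0}[e^{cq^2/\omega^2}1_{\mathcal B}]\le2$.
- (iii) If $\phi'''$ is bounded, there is a function $\Upsilon$ with $\|\Upsilon\|_{L^8(p_0)}\le C\omega\sqrt{\ln m}$ such that $q(z')\le\Upsilon(z)(1+\|z'-z\|)$ for all $z,z'\in\mathcal B$.

*Proof.* (i) We have $\mathcal{AL}=\frac1n\sum_i\big(K_{ii}+(f_i-y_i)(g_i-f_i)\big)$. By (4), $K_{ii}\le C$. Also $-(f_i-y_i)f_i\le R_y^2/4$. Cauchy–Schwarz gives the first claim.

Let $\Gamma^l=\nabla h^lM(\nabla h^l)^\top\in\mathbb R^{m\times m}$. The chain rule gives
$$\begin{aligned}
\Gamma^1&=\rho\nu_0^{-2}\sigma_0^2I,&\Gamma^{l+1}&=\tfrac1m\|\alpha^l\|^2I+V_{l+1}D_l\Gamma^lD_lV_{l+1}^\top,\\
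\mathcal Ah^1&=-\rho\nu_0^{-2}h^1,&\mathcal Ah^{l+1}&=V_{l+1}(\mathcal A\alpha^l-\nu_0^{-2}\alpha^l),
\end{aligned}$$
$$\mathcal A\alpha^l=D_l\,\mathcal Ah^l+\phi''(h^l)\circ\mathrm{diag}\,\Gamma^l.$$
By induction, $\|\Gamma^l\|\le C\omega$ and $\|\mathcal Ah^l\|+\|\mathcal A\alpha^l\|\le C\omega\sqrt m$. These bounds use only the constraints of $\mathcal B$ on $Z^1,\dots,Z^l$. The second claim follows.

(ii) Given hidden weights that satisfy their constraints, each $g_i$ is a centered Gaussian of variance at most $C\omega^2$. Apply Jensen's inequality to the average over $i$.

(iii) Let $\zeta_i=\max_l\|\mathcal Ah^l(x_i)\|_\infty$, evaluated at $z$. Taking differences in the recursions and using (5) gives $\|[\Gamma^l]\|_F\le C\omega\Delta$ and $\|[\mathcal Ah^1]\|\le C\omega\Delta$, and then
$$\|[\mathcal A\alpha^l]\|\le C\|[\mathcal Ah^l]\|+C(\zeta_i+\omega)\Delta,\qquad\|[\mathcal Ah^{l+1}]\|\le C\|[\mathcal A\alpha^l]\|+C\Delta.$$
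The second inequality is needed only when $L\ge2$, where $\omega=1$. Hence $|[g_i]|\le C(\zeta_i+\omega)\Delta$, and we can take
$$\Upsilon=C\Big(q+\omega+\big(\tfrac1n\textstyle\sum_i\zeta_i^2\big)^{1/2}\Big)1_{\mathcal B}.$$
Given lower layers that satisfy their constraints, the entries of $\mathcal Ah^l$ are centered Gaussians of variance at most $C\omega^2$. So $\|\zeta_i1_{\mathcal B}\|_{L^8}\le C\omega\sqrt{\ln m}$. Minkowski's inequality and (ii) finish the proof. ∎

## Appendix D. Proof of global convergence of regularized CLD

Put $\ell=\ln(e+\beta/N)$ and $\varepsilon=N(\ell+Q)/\beta$. Since $a=s_{L+1}^2m$, Theorem 5.1 follows from
$$\mathbb E\mathcal L_t\le e^{-\gamma t}\mathbb E\mathcal L_0+C\varepsilon+Ce^{-cm/(\chi N)}.\tag{7}$$
If $\varepsilon\ge1$, Lemma 3.1(ii) with $T=0$ gives $\mathbb E\mathcal L_t\le C+\beta^{-1}\le C\varepsilon$. So assume $\varepsilon<1$, and set
$$T=\gamma^{-1}\ln(1/\varepsilon)\le CN\ell\le C\beta.$$

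### D.1 Descent up to a stopping time

Define
$$Y_t=\int_0^te^{\gamma s}\|\nabla\mathcal L(z_s)\|_M^2ds,\qquad I_t=\int_0^t\frac{e^{\gamma s}q(z_s)^2}{2\gamma\beta^2}ds,$$
$$X_t=\sqrt{2/\beta}\int_0^te^{\gamma s}\nabla\mathcal L(z_s)^\top M^{1/2}dw_s,$$
$$\tau=T\wedge\inf\{t:\ z_t\notin\mathcal R\ \text{ or }\ \bar z_t\notin\mathcal R\ \text{ or }\ I_t\ge1\}.$$
Before $\tau$, Lemma C.1(i) and Young's inequality give
$$\beta^{-1}\mathcal{AL}\le C/\beta+\gamma\mathcal L+q^2/(2\gamma\beta^2).$$
Apply (3) to $e^{\gamma t}\mathcal L_t$, and absorb $2\gamma\mathcal L$ using (6). For $t\le\tau$,
$$e^{\gamma t}\mathcal L_t+\tfrac12Y_t\le\mathcal L_0+Ce^{\gamma t}N/\beta+I_t+X_t.\tag{8}$$

Since $\beta\varepsilon\ge N\ge2$, on $[0,T]$ we have $e^{\gamma t}N/\beta\le1$ and $\langle X\rangle_t\le2Y_t/(\beta\varepsilon)\le Y_t$. The exponential supermartingale inequality shows that $U=\sup_{t\le T}(X_t-\langle X\rangle_t/4)$ satisfies $\mathbb P(U\ge x)\le e^{-x/2}$. Therefore, for $t\le\tau$,
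$$e^{\gamma t}\mathcal L_t+\tfrac14Y_t\le\Xi:=\mathcal L_0+U+C,\qquad\text{where }\ \mathbb Ee^{c\Xi}\le C.\tag{9}$$

Subtracting the equations for $z$ and $\bar z$ gives
$$z_t-\bar z_t=-\int_0^te^{-M(t-s)/\beta}M\nabla\mathcal L(z_s)\,ds.$$
By Cauchy–Schwarz, for $t\le\tau$,
$$\|z_t-\bar z_t\|_*^2\le Y_t/\gamma\le4\Xi/\gamma.\tag{10}$$

### D.2 The cost of the change of measure

Let
$$Q_*=\sup_{t\le T}\|q(z_t)1_{t<\tau}\|_{L^4},\qquad\bar S=\int_0^\tau\big(C+\sqrt{2\mathcal L_s}\,q(z_s)\big)ds.$$
Then $S_t\le\bar S$ for $t\le\tau$. By (9) and the inequalities of Minkowski and Hölder,
$$\|\bar S\|_{L^2}\le CT+\|\sqrt{2\Xi}\|_{L^4}\,Q_*\int_0^\infty e^{-\gamma s/2}ds\le CN(\ell+Q_*).\tag{11}$$

We bound $Q_*$ in three ways.

1. Lemma C.1(i) gives $Q_*\le C\omega\sqrt m$. In particular, $Q_*$ is finite.

2. Lemmas 3.1(i) and C.1(ii) give $\mathbb E[e^{cq(z_t)^2/\omega^2-S_t}1_{t<\tau}]\le2$. Since $x_+^2\le e^x$,
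$$cQ_*^2/\omega^2\le\sqrt2+\|\bar S\|_{L^2}\le CN(\ell+Q_*).$$
So either $Q_*\le\ell$ or $Q_*\le C\omega^2N$.

3. If $\phi'''$ is bounded, Lemma C.1(iii) and (10) give $q(z_t)\le\Upsilon(\bar z_t)(1+C\sqrt{N\Xi})$ for $t<\tau$. Since $\bar z_t\sim p_0$, Hölder's inequality yields $Q_*\le C\omega\sqrt{N\ln m}$.

For either choice of $Q$ in the theorem, $Q_*\le C(\ell+Q)$. Consequently, for $t\le T$,
$$\mathbb E\bar S\le C\beta\varepsilon,\qquad\|I_{t\wedge\tau}\|_{L^2}\le\frac{Q_*^2e^{\gamma t}}{2\gamma^2\beta^2}\le C\varepsilon^2e^{\gamma t}.\tag{12}$$

### D.3 The descent is completed with high probability

Let $\mathcal E$ be the event that the conclusion of Proposition B.2(ii) holds, $4\Xi/\gamma<R^2$, and $I_\tau<1$.

Equation (12) at $t=T$ gives $\mathbb P(I_\tau\ge1)\le C\varepsilon^2$. Since $\gamma R^2\asymp m/(\chi N)$, Proposition B.2 and (9) then give
$$\mathbb P(\mathcal E^c)\le C\varepsilon^2+Ce^{-cm/(\chi N)}.\tag{13}$$

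On $\mathcal E$, we have $\|z_\tau-\bar z_\tau\|_*<R$ by (10), and $I_\tau<1$. Suppose $\tau<T$. By continuity both inequalities persist slightly beyond $\tau$, so both processes remain in $\mathcal R$. This contradicts the definition of $\tau$. Hence $\tau=T$ on $\mathcal E$.

### D.4 Bounding the loss at all times

*On $\mathcal E$, for $t\le T$.* By (8), the stopped local martingale $X_{t\wedge\tau}$ is bounded below by the integrable variable $-\mathcal L_0-C$. Its mean is therefore at most zero. Taking expectations in (8) at $t\wedge\tau$ and using (12),
$$\mathbb E[\mathcal L_t1_{\mathcal E}]\le e^{-\gamma t}\mathbb E\mathcal L_0+C\varepsilon.$$

*On $\mathcal E$, for $t>T$.* Lemma 3.1(ii), (9) and (12) give
$$\mathbb E[\mathcal L_t1_{\mathcal E}]\le\varepsilon\,\mathbb E\Xi+(\mathbb E\bar S+1)/\beta\le C\varepsilon.$$

*On $\mathcal E^c$, for any $t$.* Lemma 3.1(ii), applied from time zero, and (13) give
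$$\mathbb E[\mathcal L_t1_{\mathcal E^c}]\le\|\mathcal L_0\|_{L^2}\,\mathbb P(\mathcal E^c)^{1/2}+\beta^{-1}\le C\varepsilon+Ce^{-cm/(\chi N)}.$$

Adding the bounds proves (7), and hence Theorem 5.1. ∎

## Appendix E. Convergence of gradient flow and gradient descent

*Proof of Proposition 5.2.* Except with probability $Ce^{-cm/(\chi N)}$, Proposition B.2(i) holds and $\mathcal L_0<\gamma R^2/4$. We work on this event and measure path length in $\|\cdot\|_*$.

*Gradient flow.* The flow is $\dot z=-M\nabla\mathcal L$. While it remains in $\mathcal R$ and $\mathcal L>0$, (6) gives
$$\dot{\mathcal L}\le-4\gamma\mathcal L,\qquad\frac d{dt}\sqrt{\mathcal L}\le-\sqrt\gamma\,\|\dot z\|_*.$$
The path has length at most $\sqrt{\mathcal L_0/\gamma}<R$. So it never leaves $\mathcal R$, and the decay holds for all times.

*Gradient descent.* The update is $z_{j+1}=z_j-\eta M\nabla\mathcal L(z_j)$. On $\mathcal B$, (5) and the recursion for $\delta^l$ give $\|[\delta^l]\|\le C\sqrt m\,\Delta$. By (4), each $\nabla f_i$ is therefore bounded by $C$ and $C$-Lipschitz on $\mathcal B$.

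Assume inductively that $\|z_j-z_0\|_*<R$ and $0<\mathcal L_j\le\mathcal L_0$. The next step has length at most $C\eta\sqrt{\mathcal L_0}\le1\le R$, so the whole segment lies in $\mathcal R$. Along it, $\nabla\mathcal L$ is $C(1+\sqrt{\mathcal L_0})$-Lipschitz. By the choice of $\eta$ and (6),
$$\mathcal L_{j+1}\le\mathcal L_j-\frac\eta2\|\nabla\mathcal L(z_j)\|_M^2\le(1-2\gamma\eta)\mathcal L_j.$$
Moreover,
$$\sqrt{\mathcal L_j}-\sqrt{\mathcal L_{j+1}}\ge\frac{\eta\|\nabla\mathcal L(z_j)\|_M^2}{4\sqrt{\mathcal L_j}}\ge\frac{\sqrt\gamma}2\|z_{j+1}-z_j\|_*.$$
Summing over the steps gives $\|z_{j+1}-z_0\|_*\le2\sqrt{\mathcal L_0/\gamma}<R$, which closes the induction. ∎
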